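# Overspeed and Reverse Rotation of Passive Synchronous Machine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A synchronous machine without a prime mover is passive, and swing equation models predict that a balanced source can only drag its damped rotor forward, at no more than synchronous speed on average. We prove that this prediction fails in the nonlinear $dq$ model with constant field current and no damper windings. For every real number $\rho$, there are machine and source parameters that give an exponentially stable periodic motion with mean speed arbitrarily close to $\rho$ times the synchronous speed. We also prove that a periodic motion with $N\ne0$ net pole slips per period deviates from synchronous speed by less than $|N|$ times that speed, and that this bound is sharp for every $N$. In addition, stable rotation at almost twice the synchronous speed can coexist with a stable, strictly shifted passive equilibrium. All of the examples are constructed in the limit of small resistance and damping.

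## 1. Introduction

Passivity is increasingly used to assess power systems in which electromagnetic transients cannot be neglected. Khodabakhshloo et al. (2026a) consider a synchronous machine connected to a resistive load and a current source of frequency $\omega^s$. They show that the system is passive when the mechanical torque is zero, give a condition for passivity about an equilibrium, and relate the model to the classical and improved swing equations. In their passive setting, all power enters through one field rotating at $\omega^s$. This raises a simple question: *at what mean speeds can such a source keep the rotor turning?* Both swing equations allow only speeds between $0$ and $\omega^s$.

Work on the full model has concentrated on sufficient conditions for synchronism. Caliskan and Tabuada (2014) and Monshizadeh et al. (2019) use shifted energy functions. Khodabakhshloo et al. (2026b) give a Riccati test for passivity under an assumed bound on the speed deviation. Barabanov et al. (2017) and Natarajan and Weiss (2018) give conditions for almost global stability of the equivalent infinite bus model, and the latter also report attracting periodic orbits in simulations of a driven generator. We know of no earlier result showing that the unpowered model can sustain a mean speed outside $[0,\omega^s]$.

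In this work, we show that passivity imposes no speed limit.

- First, we derive the limits that do hold, in terms of the damping and of the number of pole slips per period (Theorem 1).
- Second, we construct machines that satisfy the strict passivity condition of Khodabakhshloo et al. (2026a) and also run stably at almost $2\omega^s$ (Theorem 2).
- Third, we prove that, as the parameters vary, the speed ratios of stable motions are dense in the whole real line (Theorem 3). This construction uses a weak rotor field.
- Finally, we obtain arbitrarily large forward ratios at any prescribed level of excitation (Theorem 4).

The examples require small resistance and damping, and those of Theorems 3 and 4 also require small normalized inertia.

The mechanism is rectification. A rotor that turns unevenly builds up a constant flux in the stator, and then moves in one rotating and one stationary field. Motion in two *prescribed* fields of this kind is classical (Escande and Doveil, 1981; Croquette and Poitou, 1981). We analyze it with the separatrix map of Zaslavsky and Filonenko (1968), treated rigorously by Treschev (2002), and we prove the uniform version that we need. Stable periodic orbits that cross a slowly moving separatrix were found by Neishtadt et al. (1997). The additional difficulty here is that the stationary field is not prescribed. The orbit must generate it with the correct sign, and the resulting feedback loop must be stable.

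Section 2 collects definitions, and Section 3 puts the machine model in a normalized form. Section 4 contains the results and their proofs, and Section 5 discusses what remains open.

## 2. Preliminaries

Throughout, $j=\sqrt{-1}$, and $\langle\cdot\rangle$ denotes the average over a period.

**Definition 1.** A system with input $u$ and output $y$ is *passive* if it has a nonnegative storage function $V$ with $\dot V\le y^\top u$.

The machine will be an autonomous system that is $2\pi$-periodic in an angle $\delta$, where $\dot\delta=\omega-\omega^s$.

**Definition 2.** A *periodic motion with $N$ slips* is a nonconstant solution for which $\delta(t+\mathcal T)=\delta(t)+2\pi N$ and all other states are $\mathcal T$-periodic. Its *mean speed* is
$$\bar\omega=\omega^s+2\pi N/\mathcal T .$$
It is *stable* if all of its nontrivial Floquet multipliers lie in the open unit disk.

A stable motion attracts an open set of initial states exponentially, and it persists under small changes of the parameters.

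Our constructions start from the *two-wave equation*
$$\ddot\vartheta+K\sin\vartheta+A\sin(\vartheta+t)=0. \tag{1}$$

**Definition 3.** Let $N\ne0$ and $q\ge1$ be integers. A solution of (1) has *type $(N,q)$* if $\vartheta(t+2\pi q)=\vartheta(t)+2\pi N$. It is *elliptic* if its two Floquet multipliers over the period $2\pi q$ are not real.

The product of these multipliers is one, so in the elliptic case they lie on the unit circle. An elliptic solution has a unique smooth local continuation in $A$. Along this continuation, with $K$ fixed, we define
$$m=\langle\cos(\vartheta+t)\rangle,\qquad \chi=\frac{A}{m}\frac{\partial m}{\partial A}\quad(m\neq0). \tag{2}$$

## 3. Model of an Unpowered Synchronous Machine Fed by a Current Source

We use the $dq$ model of Khodabakhshloo et al. (2026a) with zero mechanical torque. The machine has a round rotor, one pole pair, constant field current and no damper windings. With $\theta$ the rotor angle and $\delta=\theta-\omega^st$,
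$$
\begin{aligned}
\dot\delta&=\omega-\omega^s,\\
J\dot\omega&=-D\omega-bi_q,\\
L\dot i_d&=-Ri_d+L\omega i_q-R_LI\sin\delta,\\
L\dot i_q&=-Ri_q-L\omega i_d+b\omega-R_LI\cos\delta .
\end{aligned}\tag{3}
$$
Here $I$ is the source amplitude, $b$ is the back-EMF constant, and $R=R_s+R_l+R_L$ is the sum of the stator, line and load resistances. We allow $D\ge0$, and all other parameters are positive.

For all such parameters, the machine and load are passive from the source current to the bus voltage, with storage function $\frac12J\omega^2+\frac12L(i_d^2+i_q^2)$. The condition given in the same paper for strict passivity of the system shifted to an equilibrium is
$$(i_d^s)^2+(i_q^s)^2<\frac{4D(R_s+R_l)}{L^2}. \tag{4}$$

Let $Z=R+jL\omega^s$, and define
$$
d=\frac{D}{J\omega^s},\quad p=\frac{R}{L\omega^s},\quad
K=\frac{bR_LI}{J(\omega^s)^2|Z|},\quad c=\frac{b^2}{JL(\omega^s)^2}.
$$
Any values $d\ge0$ and $p,K,c>0$ can be realized, with any division of $R$ into its three parts. The *excitation ratio*, which compares the synchronous EMF with the open-circuit bus voltage, is
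$$E=\frac{b\omega^s}{R_LI}=\frac{c}{K\sqrt{1+p^2}}. \tag{5}$$

Put $i_{dq}=i_d+ji_q$ and
$$\vartheta=\delta+\arg Z-\frac\pi2,\qquad \nu=\frac{\omega}{\omega^s}-1,\qquad y=e^{j\vartheta}\Big(1-\frac{Li_{dq}}b\Big)-\frac Kc. \tag{6}$$
The current equations combine to $L\dot i_{dq}=-(R+jL\omega)i_{dq}+jb\omega-jR_LIe^{-j\delta}$. Measuring time in units of $1/\omega^s$, substitution gives
$$
\begin{aligned}
\dot\vartheta&=\nu,\\
\dot\nu&=-d(1+\nu)-K\sin\vartheta-c\operatorname{Im}(e^{j\vartheta}\bar y),\\
\dot y&=-jy+p(e^{j\vartheta}-y).
\end{aligned}\tag{7}
$$
This is a state-space form of the exact swing equation of Natarajan and Weiss (2018). The variable $y$ is the normalized stator flux, less the part imposed by the source. In terms of $w=e^{-j\vartheta}y$, the last two equations are
$$\dot\nu=-d(1+\nu)-K\sin\vartheta+c\operatorname{Im}w,\qquad \dot w=-j(1+\nu)w+p(1-w). \tag{8}$$

**Remark 1.** Let $D>0$. The classical swing equation has the form $J\dot\omega=-D\omega-T_0\sin\delta$. On a periodic motion it gives $\langle\omega(\omega-\omega^s)\rangle=0$, and hence $0\le\bar\omega\le\omega^s$. The improved swing equation of Zhou and Ohsawa (2009) replaces $T_0$ by $T_0\omega^s/\omega$, with $\omega\ne0$, and gives $\langle\omega^2(\omega-\omega^s)\rangle=0$. This forces $\omega>0$. Then $\omega^2(\omega-\omega^s)\ge(\omega^s)^2(\omega-\omega^s)$, and the same bounds follow.

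## 4. Main results

We begin with two restrictions on the speed. Neither depends on the inertia or on the source amplitude.

**Theorem 1.** *Consider the system (3).*

*(i) If $D>0$, then along any solution, every limit point $\bar\omega$ of $t^{-1}\int_0^t\omega$ as $t\to\infty$ satisfies*
$$\bar\omega(\bar\omega-\omega^s)\le\frac{b^2(|Z|-R)}{2DL^2}.$$

*(ii) If $D\ge0$, then every periodic motion has period greater than $2\pi/\omega^s$. In particular, a periodic motion with $N\neq0$ slips satisfies*
$$|\bar\omega-\omega^s|<|N|\,\omega^s. \tag{9}$$

*Proof.* (i) By (7), $y$ is bounded, and therefore so is $\nu$. Let $\lambda=\sqrt{1+p^2}-p$ and
$$U=\frac{\nu^2}2-K\cos\vartheta+\frac c2|1-w|^2+\frac{c\lambda}{2p}|w|^2 .$$
With $v=w-\frac12$, equation (8) gives
$$\dot U=-d\nu(1+\nu)-c\Big[(p+\lambda)|v|^2-p\operatorname{Re}v+\operatorname{Im}v+\frac{p-\lambda}4\Big].$$
The bracket is at least $(p+\lambda)(|v|^2-|v|)+(p-\lambda)/4\ge-\lambda/2$. Since $U$ is bounded, the upper limit of the time averages of $\nu(1+\nu)$ is at most $c\lambda/(2d)$. Jensen's inequality and a return to physical units give the claim.

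(ii) The argument is a power balance of the kind introduced by Manley and Rowe (1956). Let the normalized period be $2\pi/\Omega$, and write
$$z=e^{j\vartheta}=\sum_h z_he^{jh\Omega t},\qquad \xi_h=1+h\Omega .$$
The Fourier coefficients of $y$ are $pz_h/(p+j\xi_h)$, and those of $\nu z=-j\dot z$ are $(\xi_h-1)z_h$. Multiply the second equation of (7) by $\nu$ and average. Parseval's identity gives
$$\sum_h|z_h|^2\,\xi_h(\xi_h-1)\Big(d+\frac{cp}{p^2+\xi_h^2}\Big)=0 .$$
Suppose that $\Omega\ge1$. Then no $\xi_h$ lies in $(0,1)$, so $z_h=0$ unless $\xi_h\in\{0,1\}$. Since $|z|=1$, only one coefficient is nonzero. If it has $\xi_h=1$, the solution is an equilibrium. If it has $\xi_h=0$, then $\nu\equiv-1$ and $y=z$, and (7) gives $K\sin\vartheta\equiv0$, which is impossible. Hence $\Omega<1$. ∎

Next, we give conditions under which a solution of the two-wave equation generates its own stationary field and becomes an attractor of the machine.

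**Lemma 1.** *Suppose that (1), with $K=K_0>0$ and $A=A_0>0$, has an elliptic solution of type $(N,q)$ with $m>0$ and $\chi<1$. Fix $\gamma\ge0$ with $\gamma>-1-\chi$, and a smooth function $K(p)$ with $K(0)=K_0$. Set*
$$c=A_0/m,\qquad d=\gamma p,\qquad K=K(p).$$
*Then, for all small $p>0$, the system (7) has a stable periodic motion with $N$ slips and*
$$\bar\omega/\omega^s=1+N/q+O(p).$$

*Proof.* Write $y=re^{-j\tau}$, with $r$ near $A_0/c$. The last term in the equation for $\nu$ becomes $-cr\sin(\vartheta+\tau)$, and
$$\dot r=p\big(\cos(\vartheta+\tau)-r\big),\qquad \dot\tau=1-\frac pr\sin(\vartheta+\tau).$$
At $p=0$ this is (1) with $A=cr$. Let $x=(\vartheta,\nu)$. The map from $\tau=0$ to $\tau=2\pi q$, followed by subtraction of $2\pi N$ from $\vartheta$, has the form
$$(x,r)\mapsto\big(\Phi(x,r,p),\ r+p\,g(x,r,p)\big)$$
with smooth $\Phi$ and $g$.

At $p=0$, ellipticity makes $\mathrm{Id}-\Phi_x$ invertible. Along the resulting branch of solutions of $\Phi=x$, we have $g=2\pi q\,(m(cr)-r)$. This vanishes at $r=A_0/c$, where its derivative is
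$$g_r+g_x(\mathrm{Id}-\Phi_x)^{-1}\Phi_r=2\pi q(\chi-1)\ne0 .$$
The implicit function theorem therefore solves $\Phi=x$, $g=0$ for small $p$. This gives a periodic motion with $N$ slips and normalized period $\mathcal T=2\pi q+O(p)$.

At $p=0$, the three multipliers of the map are distinct. By the Schur complement just computed, the one near $1$ is
$$\Lambda_3=1+2\pi q(\chi-1)p+O(p^2).$$
The other two remain a nonreal conjugate pair. The divergence of (7) is $-(d+2p)$, so Liouville's formula gives $|\Lambda_1|^2\Lambda_3=e^{-(d+2p)\mathcal T}$. Thus
$$|\Lambda_1|^2=1-2\pi q(\gamma+1+\chi)p+O(p^2).$$
All three multipliers lie in the open unit disk for small $p>0$. ∎

Our first application shows that condition (4) does not prevent overspeed.

**Theorem 2.** *For every $\epsilon_0>0$, there are parameters with $D>0$ for which (3) has both*

*(i) an exponentially stable equilibrium that satisfies (4), and*

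*(ii) a stable periodic motion with $(2-\epsilon_0)\omega^s<\bar\omega<2\omega^s$.*

*Proof.* The operator $d^2/dt^2$ is invertible on odd $2\pi$-periodic functions. Hence, for $(K,A)$ near zero, equation (1) has a solution $\vartheta=t+u$ with $u$ odd, $2\pi$-periodic and smooth in $(K,A)$. At $A=0$,
$$u=K\sin t+\frac{K^2}8\sin2t+O(K^3).$$
Expanding $m=\langle\cos(2t+u)\rangle$ gives
$$m(K,A)=\frac{K^2}{16}+O(|K|^3+|A|).$$
Take $K_0=c$ with $c>0$ small. The equation $A=c\,m(c,A)$ has a solution $A_0=c^3/16+O(c^4)$. At this solution, $m>0$ and $\chi=c\,\partial_Am=O(c)$.

We now check ellipticity. Let $v_1,v_2$ solve the variational equation with initial data $(1,0)$ and $(0,1)$. Its coefficient is even and $2\pi$-periodic, so the trace of the monodromy matrix is $2+4\dot v_1(\pi)v_2(\pi)$. Differentiating (1) gives
$$\frac{d}{dt}(v_1\ddot\vartheta-\dot v_1\dot\vartheta)=-Av_1\cos(\vartheta+t).$$
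Since $\ddot\vartheta(0)=\ddot\vartheta(\pi)=0$, it follows that
$$\dot v_1(\pi)\dot\vartheta(\pi)=A\int_0^\pi v_1\cos(\vartheta+t)\,dt .$$
At $A=0$ we have $v_1=\dot\vartheta/\dot\vartheta(0)$. The integral then equals $-\pi m(c,0)/\dot\vartheta(0)$, because $\int_0^\pi(\dot\vartheta+1)\cos(\vartheta+t)\,dt=0$. At $A=A_0$ it is therefore $-\pi c^2/16+O(c^3)$. Also, $\dot\vartheta=1+O(c)$ and $v_2(\pi)=\pi+O(c)$. The trace is thus
$$2-\frac{\pi^2c^5}{64}+O(c^6).$$

Fix $c<\frac12$ so small that the solution is elliptic and $|\chi|<1$. Choose
$$d=2cp,\qquad K(p)=c\Big|\frac{j}{p+j}+2jp\Big|,\qquad R_s+R_l=\tfrac34R .$$
For small $p$, Lemma 1 and (9) give (ii).

For (i), define $\vartheta^s$ by $(K/c)e^{-j\vartheta^s}=j/(p+j)+2jp$. Then $\vartheta=\vartheta^s$, $\nu=0$, $w=p/(p+j)$ is an equilibrium of (8). By (6), it has $Li^s_{dq}/b=-2jp$. After multiplication by $L^2/b^2$, condition (4) reads $4p^2<3dp/c=6p^2$, which holds.

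The characteristic polynomial at this equilibrium is
$$(s^2+2cps+c)\big((s+p)^2+1\big)-cps+O(p^2).$$
Up to errors $O(p^2)$, its roots are
$$\pm j\sqrt c-\frac{c(1-2c)}{2(1-c)}\,p,\qquad \pm j-\frac{2-c}{2(1-c)}\,p .$$
They lie in the open left half-plane for small $p>0$. ∎

Theorem 2 is consistent with the shifted dissipation inequality. A source of fixed frequency is not constant in the rotor frame, so the shifted supply rate does not vanish along the motion.

To reach other speeds, we take $K$ large. Fix $\beta\in(0,\pi)$. For small $\varepsilon>0$ and real $\ell$, set
$$K=\varepsilon^{-2},\qquad A=\alpha K,\qquad \alpha=\frac{8\mu^2e^{-\ell}}{\varepsilon},\qquad \mu=e^{-\beta/(2\varepsilon)}. \tag{10}$$
In a fast time $s$ with $dt=\varepsilon\,ds$, equation (1) is $\vartheta_{ss}+\sin\vartheta+\alpha\sin(\vartheta+t)=0$. Define
$$W=e^{jt}(1+e^{j\vartheta}),\qquad H=\frac{\frac12\vartheta_s^2-1-\cos\vartheta-\alpha\operatorname{Re}W}{4\alpha\varepsilon}.$$
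Differentiation gives $H_s=\frac14\operatorname{Im}W$.

The unperturbed separatrices are $\vartheta_\sigma(s)=\sigma(\pi-4\arctan e^{-s})$, where $\sigma=\pm1$. They satisfy
$$1+e^{j\vartheta_\sigma}=2\operatorname{sech}^2s+2j\sigma\operatorname{sech}s\tanh s .$$
Hence the following integral is real:
$$\kappa_\sigma:=\frac14\int_{-\infty}^\infty(1+e^{j\vartheta_\sigma})e^{j\varepsilon s}\,ds=1-\frac{\pi\sigma\varepsilon}2+O(\varepsilon^2). \tag{11}$$

We say that a solution has a *pulse* with direction $\sigma$ and data $(\tau,H^-)$ if, at $t=\tau$, we have $\vartheta\in2\pi\mathbb Z$, $\operatorname{sign}\vartheta_s=\sigma$ and
$$H=H^-+\frac14\operatorname{Im}\int_{-\infty}^0e^{j(\tau+\varepsilon s)}(1+e^{j\vartheta_\sigma})\,ds .$$
Thus $(\tau,H^-)$ are coordinates on a section transverse to the flow.

**Lemma 2.** *Let $(\tau,H^-,\ell)$ range over a compact set on which $H^-+\sin\tau\ne0$, and put $H^+=H^-+\kappa_\sigma\sin\tau$. For small $\varepsilon$, a pulse with direction $\sigma$ and data $(\tau,H^-)$ is followed by a pulse with direction $\sigma'=\sigma\operatorname{sign}H^+$ and data $(\tau',H')$, where*
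$$H'\simeq H^+,\qquad \tau'\simeq\tau+\beta+\varepsilon(\ell-\log|H^+|). \tag{12}$$
*Moreover, $\vartheta(\tau')-\vartheta(\tau)=\pi(\sigma+\sigma')$ and*
$$\int_{\tau-\beta/2}^{\tau'-\beta/2}\operatorname{Re}W\,dt\simeq4\varepsilon\kappa_\sigma\cos\tau . \tag{13}$$
*Here $\simeq$ denotes an error that is $O(\mu/\varepsilon^2)$ together with its first derivatives in $(\tau,H^-,\ell)$.*

*Proof.* Take $\vartheta(\tau)=0$ and $t=\tau+\varepsilon s$. Put $s_0=\beta/(2\varepsilon)$, so that $\mu=e^{-s_0}$. We keep $s$ real, but let $(\tau,H^-,\ell)$ range over any fixed bounded complex set. For this purpose, $\operatorname{Re}W$ and $\operatorname{Im}W$ mean $\cos(\vartheta+t)+\cos t$ and $\sin(\vartheta+t)+\sin t$, and the definition of a pulse is read in the same way. The solution is holomorphic in the data, so Cauchy's estimates extend the error bounds below to their derivatives in the data.

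The difference $u=\vartheta-\vartheta_\sigma$ has $u(0)=0$ and $u_s(0)=O(|\alpha|)$. While $|u|\le1$,
$$u_{ss}-(1-2\operatorname{sech}^2s)u=O(|\alpha|+|u|^2).$$
Since $\operatorname{sech}^2$ is integrable, the transition matrix of the left side is $O(e^{|s-s'|})$. For any fixed $B$, we have $|\alpha|e^{s_0+B}=O(\mu/\varepsilon)\to0$. Variation of constants and a continuation argument then give
$$|u|+|u_s|=O(|\alpha|e^{|s|}),\qquad |s|\le s_0+B. \tag{14}$$
On this interval, therefore, $u_{ss}-u=O(\mu^2/\varepsilon^2)$. Integrating the first-order equation for $u_s-u$ forward gives $u_s-u=O(\mu^2/\varepsilon^2)$ for $s\ge0$. Integrating that for $u_s+u$ backward gives the same bound on $u_s+u$ for $s\le0$.

Let $|\zeta|\le B$. In an integral of $W\,ds$ from $0$ to $\pm s_0+\zeta$, we may replace $\vartheta$ by $\vartheta_\sigma$ and extend the range to $\pm\infty$. By (14), the error is $O(\mu/\varepsilon)$. Hence $H\simeq H^+$ at $s=s_0+\zeta$, and $H\simeq H^-$ at $s=-s_0$.

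Near $s=\pm s_0$, put $x=\vartheta\mp\sigma\pi$, which is $O(\mu/\varepsilon)$, and define
$$X=\frac{x_s-x}{8\mu},\qquad Y=\frac{x_s+x}{8\mu}.$$
The definition of $H$, together with $4\alpha\varepsilon=32\mu^2e^{-\ell}$, gives $XY\simeq e^{-\ell}H$. The bounds on $u_s\mp u$ determine $X$ near $s_0$ and $Y$ at $-s_0$. We obtain
$$
\begin{aligned}
(X,Y)&\simeq\sigma\,(e^{-\zeta},\ e^{\zeta-\ell}H^+)&&\text{at }s=s_0+\zeta,\\
(X,Y)&\simeq\sigma\,(e^{-\ell}H^-,\ 1)&&\text{at }s=-s_0 .
\end{aligned}
$$
The first estimate can also be differentiated in $\zeta$, because $x_{ss}=x+O(|x|^3+|\alpha|)$.

Now return to real data. Match the state at $s_0+\zeta$ with the state at $-s_0$ of a second pulse, centered at $\vartheta=\pi(\sigma+\sigma')$. Matching the times gives $\tau'=\tau+\beta+\varepsilon\zeta$. Matching the states gives
$$\sigma e^{\zeta-\ell}H^+\simeq\sigma',\qquad \sigma e^{-\zeta}\simeq\sigma'e^{-\ell}H' .$$
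Without the errors, the solution is $\zeta=\ell-\log|H^+|$ and $H'=H^+$, and the Jacobian in $(\zeta,H')$ is uniformly invertible. For $B$ large enough, the implicit function theorem gives (12). The estimate above for integrals of $W$ gives (13). ∎

We now arrange pulses into a periodic pattern. Let $N\ne0$ and $q\ge1$ be coprime, let $k\ge1$, and set
$$n=|N|+2kq,\qquad \beta=\frac{2\pi q}n,\qquad C=\frac1{2\sin(\beta/2)},\qquad \psi_i=\psi+i\beta .$$
Indices are taken modulo $n$. For $\psi=\pi/n$, the $\psi_i$ run through all odd multiples of $\pi/n$ modulo $2\pi$. Let $\eta$ belong to the interval
$$\mathcal I=\Big(\cos\frac{(2kq+1)\pi}n,\ \cos\frac{(2kq-1)\pi}n\Big).$$
Then $\eta-\cos\psi_i$ is negative at the $2kq$ points nearest to $0$, and positive at the other $|N|$ points. Let $\mathcal B$ be the set of indices at which it is negative.

Increasing $i$ by one advances $\psi_i$ by $q$ points, so $\mathcal B$ splits into $q$ blocks of $2k$ consecutive indices. Put $\sigma_i=\operatorname{sign}N$ outside $\mathcal B$. On each block, let $\sigma_i$ alternate, starting from $\operatorname{sign}N$. Then
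$$\sigma_{i+1}=\sigma_i\operatorname{sign}(\eta-\cos\psi_i),\qquad \sum_i\sigma_i=N. \tag{15}$$
The reflection $\psi_i\mapsto-\psi_i$ maps each block to a block in reverse order. It therefore changes the sign of $\sigma_i$ on $\mathcal B$, so that
$$\sum_{i\in\mathcal B}\sigma_i\cos\psi_i=0. \tag{16}$$
Still with $\psi=\pi/n$, define
$$
\begin{aligned}
\ell(\eta)&=\log C+\frac1n\sum_i\log|\eta-\cos\psi_i|,\\
P(\eta)&=\sum_i\frac1{\eta-\cos\psi_i},\\
M(\eta)&=\sum_i\cos\psi_i\log|\eta-\cos\psi_i|-\pi\sum_{i\in\mathcal B}\sigma_i\sin\psi_i,\\
S(\eta)&=M(\eta)+(1-\eta^2)P(\eta)+n\eta .
\end{aligned}
$$
These functions satisfy
$$\frac{d\ell}{d\eta}=\frac Pn,\qquad \frac{dM}{d\eta}=\eta P-n. \tag{17}$$

**Lemma 3.** *Suppose that $P(\eta_0)S(\eta_0)>0$ for some $\eta_0\in\mathcal I$. Then there is an interval $\mathcal J$ around $\eta_0$ with the following property. For all small $\varepsilon$ and all $\eta\in\mathcal J$, equation (1) with the parameters (10) and $\ell=\ell(\eta)$ has an elliptic solution of type $(N,q)$. It depends smoothly on $\eta$, and*
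$$m=\frac{2C\varepsilon^2}{\pi q}\big(M(\eta)+O(\varepsilon)\big)\quad\text{in }C^1(\mathcal J). \tag{18}$$

*Proof.* Treat $(\psi,\eta,\ell)$ as independent variables near $(\pi/n,\eta_0,\ell(\eta_0))$. All errors below are measured in $C^1$ with respect to these variables. Start from a pulse with direction $\sigma_1$ and data
$$(\tau_1,H_0)=\big(\psi+\beta/2,\ C(\eta-\cos\psi)\big).$$
Denote the data of the $i$th pulse by $(\tau_i,H_{i-1})$, and write $\tau_i=\psi_i-\beta/2+\varepsilon\phi_i$, so that $\phi_1=0$. We use the identity
$$e^{j(\psi_i-\beta/2)}=-jC\big(e^{j\psi_i}-e^{j\psi_{i-1}}\big). \tag{19}$$
By induction from Lemma 2, (15) and (19), the directions are the $\sigma_i$, and
$$
\begin{aligned}
H_i&=C(\eta-\cos\psi_i)+O(\varepsilon),\\
\phi_{i+1}-\phi_i&=\ell-\log C-\log|\eta-\cos\psi_i|+O(\varepsilon).
\end{aligned}
$$
Define
$$
\begin{aligned}
F&=n(\ell-\log C)-\sum_i\log|\eta-\cos\psi_i|,\\
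G&=\sum_ie^{j\psi_i}\log|\eta-\cos\psi_i|+j\pi\sum_{i\in\mathcal B}\sigma_ie^{j\psi_i}.
\end{aligned}
$$
Then $\phi_{n+1}=F+O(\varepsilon)$. Using (11), (19) and $\sum_ie^{j\psi_i}=0$, we obtain
$$
\begin{aligned}
\sum_{i=1}^n\kappa_{\sigma_i}e^{j\tau_i}
&=\varepsilon C\sum_{i=1}^n\Big(\phi_i+\frac{j\pi\sigma_i}2\Big)\big(e^{j\psi_i}-e^{j\psi_{i-1}}\big)+O(\varepsilon^2)\\
&=\varepsilon C\big(Fe^{j\psi}+G\big)+O(\varepsilon^2).
\end{aligned}\tag{20}
$$
The second line is summation by parts, in which $\sigma_i-\sigma_{i+1}$ equals $2\sigma_i$ on $\mathcal B$ and zero elsewhere.

The imaginary part of (20) gives $H_n-H_0$. Express $(\tau_{n+1}-2\pi q,\,H_n)$ in the same coordinates as $(\tau_1,H_0)$. The term $F\sin\psi$ is absorbed by the change in $\cos\psi$, and the return map is
$$(\psi,\eta)\mapsto(\psi,\eta)+\varepsilon\,(F,\ \operatorname{Im}G)+O(\varepsilon^2).$$
At $\psi=\pi/n$ and $\ell=\ell(\eta)$, reflection symmetry and (16) give $F=0$ and $G=M$. They also give
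$$\frac{\partial(F,\operatorname{Im}G)}{\partial(\psi,\eta)}=\begin{pmatrix}0&-P\\ S&0\end{pmatrix},$$
where we used $\sum_i\sin^2\psi_i/(\eta-\cos\psi_i)=(1-\eta^2)P+n\eta$.

This matrix is invertible. The implicit function theorem gives a branch of fixed points, parametrized by $\ell$, within $O(\varepsilon)$ of these zeros in $C^1$. By (15), the corresponding solutions have type $(N,q)$. Their multipliers are $1\pm j\varepsilon\sqrt{PS}+O(\varepsilon^2)$, which are not real.

Finally, $\cos t$ has zero mean over the period, so $m=\langle\operatorname{Re}W\rangle$. Summing (13) and taking the real part of (20) gives (18). ∎

We can now answer the question posed in the introduction.

**Theorem 3.** *For every $\rho\in\mathbb R$ and $\epsilon_0>0$, there is a nonempty open set of parameters with $D>0$ for which (3) has a stable periodic motion with*
$$|\bar\omega/\omega^s-\rho|<\epsilon_0 .$$
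*Such motions also exist with $D=0$. Moreover, for every $N\ne0$, the constant $|N|$ in (9) cannot be reduced, even among stable motions.*

*Proof.* Choose coprime $N\ne0$ and $q\ge1$ with $|1+N/q-\rho|<\epsilon_0$. Choose $k$ with $2kq>|N|+2$. The right endpoint $\eta_*$ of $\mathcal I$ then lies in $(-1,0)$, and exactly two indices have $\cos\psi_i=\eta_*$. For $\eta=\eta_*-a$ with $a\downarrow0$,
$$
\begin{aligned}
P&=-2/a+O(1),\\
M&=2|\eta_*|\log(1/a)+O(1),\\
S&=-2(1-\eta_*^2)/a+O(\log(1/a)).
\end{aligned}
$$
We can therefore fix $a$ so that
$$PS>0,\qquad M>0,\qquad \Big|\frac{n(\eta P-n)}{PM}\Big|<\frac12 .$$
For small $\varepsilon$, Lemma 3 gives an elliptic solution of type $(N,q)$ with $m>0$. At fixed $K$, the amplitude $A$ is proportional to $e^{-\ell}$. Hence (17) and (18) give
$$\chi=-\frac1m\frac{\partial m}{\partial\ell}=-\frac{n(\eta P-n)}{PM}+O(\varepsilon).$$
Fix $\varepsilon$ so small that $|\chi|<1$. Lemma 1 then applies for every $\gamma\ge0$. It gives stable motions whose speed ratio tends to $1+N/q$ as $p\to0$. The choice $\gamma=0$ gives $D=0$. The choice $\gamma>0$ gives $D>0$, and persistence of the stable motion gives an open set of parameters.

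For sharpness, take $q=1$ and any $N\neq0$. The variable $y$ winds once around the origin, so the period constructed is the least period. The motion has $N$ slips, and $|\bar\omega-\omega^s|/\omega^s\to|N|$. ∎

In this construction, the excitation ratio is close to $\alpha/m$, which is very small. The last result shows that large overspeed does not depend on a weak field.

**Theorem 4.** *Let $E>0$, $\epsilon_0>0$ and an integer $k\ge1$ be given. There are parameters with $D>0$ and excitation ratio exactly $E$ for which (3) has a stable periodic motion with*
$$2k+1-\epsilon_0<\bar\omega/\omega^s<2k+1 .$$

*Proof.* Take $N=2k$ and $q=1$. Then $n=4k$ and $\mathcal I=(-\sin\frac\pi n,\sin\frac\pi n)$. The numbers $\cos\psi_i$ occur in opposite pairs. For $0<\eta<\sin\frac\pi n$, it follows that
$$P=-\sum_i\frac{\eta}{\cos^2\psi_i-\eta^2}<-\frac{n\eta}{1-\eta^2}<0, \tag{21}$$
and so $dM/d\eta<0$ by (17).

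The set $\mathcal B$ is a single block. Its angles increase within $(-\pi/2,\pi/2)$, and its signs are $+,-,\dots,+,-$. Therefore
$$M(0)=-\pi\sum_{i\in\mathcal B}\sigma_i\sin\psi_i>0 .$$
Since $M\to-\infty$ at the right endpoint of $\mathcal I$, it has a simple zero $\eta_0>0$. By (21), $S(\eta_0)<0$, so Lemma 3 applies at $\eta_0$.

As $\varepsilon\to0$, we have $\alpha/\varepsilon^2\to0$ uniformly near $\eta_0$. By (18) and the intermediate value theorem, the equation $m=\alpha/E$ has a solution $\eta$ that tends to $\eta_0$. At this solution $m>0$. For small $\varepsilon$, the derivative $\partial m/\partial\ell$ has the sign of $P^{-1}dM/d\eta$, which is positive. Hence $\chi<0$.

Apply Lemma 1 with $K_0=\varepsilon^{-2}$, $K(p)=K_0/\sqrt{1+p^2}$ and any $\gamma>\max(0,-1-\chi)$. Since $c=A/m=EK_0$, the excitation ratio (5) equals $E$. The speed ratio tends to $2k+1$ as $p\to0$, and it is below $2k+1$ by (9). ∎

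**Remark 2.** Each of these motions persists under a sufficiently small constant shaft torque of either sign. The machine can thus drive a small load while running backward or above synchronous speed.

## 5. Conclusion and Future Work

We studied the mean speed of an unpowered constant-field synchronous machine fed by a balanced current source. The system is passive, and its swing equation reductions confine the mean speed to $[0,\omega^s]$. Nevertheless, the speed ratios of its stable motions are dense in $\mathbb R$ as the parameters vary. The sharp restriction on a motion with $N\ne0$ slips is $|\bar\omega-\omega^s|<|N|\omega^s$, and condition (4) is compatible with stable rotation at almost $2\omega^s$.

The constructions are asymptotic. We have not estimated the basins of attraction or the largest admissible resistance, and we do not claim that these motions occur for the parameters of utility generators. It remains open whether (4) is compatible with stable reverse rotation or with stable speeds above $2\omega^s$, and how strong a damper winding must be to remove these motions.

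## References

Barabanov, N., Schiffer, J., Ortega, R., and Efimov, D. (2017). Conditions for almost global attractivity of a synchronous generator connected to an infinite bus. *IEEE Trans. Automatic Control*, 62(10), 4905–4916.

Caliskan, S.Y. and Tabuada, P. (2014). Compositional transient stability analysis of multimachine power networks. *IEEE Trans. Control of Network Systems*, 1(1), 4–14.

Croquette, V. and Poitou, C. (1981). Cascade of period doubling bifurcations and large stochasticity in the motions of a compass. *J. Physique Lettres*, 42, 537–539.

Escande, D.F. and Doveil, F. (1981). Renormalization method for computing the threshold of the large-scale stochastic instability in two degrees of freedom Hamiltonian systems. *J. Statistical Physics*, 26, 257–284.

Khodabakhshloo, M., Ratnam, E.L., and Petersen, I.R. (2026a). Negative imaginary and passivity properties of synchronous machine systems. arXiv:2605.04796.

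Khodabakhshloo, M., Ratnam, E.L., and Petersen, I.R. (2026b). State-feedback passivity control for synchronous machine systems. arXiv:2611.07276.

Manley, J.M. and Rowe, H.E. (1956). Some general properties of nonlinear elements, Part I: General energy relations. *Proc. IRE*, 44(7), 904–913.

Monshizadeh, N., Monshizadeh, P., Ortega, R., and van der Schaft, A. (2019). Conditions on shifted passivity of port-Hamiltonian systems. *Systems & Control Letters*, 123, 55–61.

Natarajan, V. and Weiss, G. (2018). Almost global asymptotic stability of a grid-connected synchronous generator. *Mathematics of Control, Signals, and Systems*, 30. arXiv:1610.04858.

Neishtadt, A.I., Sidorenko, V.V., and Treschev, D.V. (1997). Stable periodic motions in the problem on passage through a separatrix. *Chaos*, 7(1), 2–11.

Treschev, D. (2002). Multidimensional symplectic separatrix maps. *J. Nonlinear Science*, 12, 27–58.

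Zaslavsky, G.M. and Filonenko, N.N. (1968). Stochastic instability of trapped particles and conditions of applicability of the quasi-linear approximation. *Soviet Physics JETP*, 27, 851–857.

Zhou, J. and Ohsawa, Y. (2009). Improved swing equation and its properties in synchronous generators. *IEEE Trans. Circuits and Systems I*, 56(1), 200–209.
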